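# The Horseshoe Theorems via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carvalho, Polson and Scott established two main theorems about the horseshoe prior. Its score function is bounded and vanishes at infinity, and its Kullback–Leibler risk is super-efficient at the origin. We derive both from Jensen's inequality for the posterior distribution, together with one elementary estimate of a marginal density in each case. The proofs are self-contained. They use no special functions, asymptotic expansions or regular variation, and no estimate of the prior density near its pole. They also give an explicit bound on the amount of shrinkage, and lower bounds on the risk that match the known upper bounds.

*Keywords:* horseshoe prior; Jensen's inequality; normal scale mixtures; super-efficiency; tail robustness.

## 1 Introduction

### 1.1 The two theorems

Let $y$ be a normal observation with unknown mean $\theta$, and give $\theta$ the horseshoe prior
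$$
(\theta\mid\lambda)\sim N(0,\tau^2\lambda^2),\qquad p(\lambda)=\frac{2}{\pi(1+\lambda^2)}\quad(\lambda>0),
$$
where $0<\tau<\infty$ is fixed. The theory developed for this prior by Carvalho, Polson and Scott (2010), henceforth CPS, has two main conclusions.

**Tail robustness.** The difference $y-E(\theta\mid y)$ is bounded, and the score of the marginal density tends to zero as $|y|\to\infty$.

**Super-efficiency.** When the true mean is zero, the average Kullback–Leibler risk over $n$ observations is smaller than under a regular prior, by a term of order $(\log\log n)/n$.

These are Theorems 3 and 6 in the June 2009 manuscript of CPS, and they carry the same numbers here. Our aim is to prove both in full by one short argument. Throughout, $\phi_v$ is the $N(0,v)$ density and $\phi=\phi_1$.

### 1.2 The basic inequality

**Lemma 1.** *Let $m(y)=\int f(y\mid\xi)\,\mu(d\xi)$, where $\mu$ is a probability measure and the likelihood $f$ is positive and bounded. For all $x$ and $y$,*
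$$
E\left\{\log\frac{f(x\mid\xi)}{f(y\mid\xi)}\;\middle|\;y\right\}\le\log\frac{m(x)}{m(y)}. \tag{1}
$$

*Proof.* By Bayes' rule, $f(x\mid\xi)/f(y\mid\xi)$ has posterior mean $m(x)/m(y)$. The logarithm is concave. □

This is the familiar inequality behind the EM algorithm (Dempster, Laird and Rubin, 1977). Taking $\xi$ to be the shrinkage coefficient leads to tail robustness, and taking $\xi=\theta$ leads to super-efficiency. In both cases the marginal density enters only through its logarithm, so a crude estimate of it is enough.

### 1.3 Relationship with earlier proofs

The closest work falls into five groups.

1. CPS prove tail robustness by writing the score as a ratio of two-variable hypergeometric functions. They expand these in Kummer functions and quote the asymptotics of the latter. He and Wand (2024) carry this out in every dimension and correct an identity used along the way.

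2. Van der Pas, Kleijn and van der Vaart (2014) estimate the numerator and denominator of the same ratio by following the proof of Watson's lemma. Ghosh and Chakrabarti (2015) obtain related estimates for a class of priors.

3. Polson and Scott (2011), Bhadra and Polson (2026) and Kulkarni, DasGupta and Vidakovic (2026) argue through regular variation. This route can be written briefly, but it has three substantial steps. One must find the exact tail of the prior, transfer it to the marginal, and justify passing to the derivative.

4. CPS prove super-efficiency by combining a lemma of Barron (1988) with inequalities for the exponential integral. These bound the prior density, and the bound is then integrated over a shrinking neighborhood of zero. Bhadra et al. (2017) follow the same plan using Meijer-G functions. These papers, like He and Wand (2024), give upper bounds on the risk.

5. Our general tools have precedents. Lemma 2 expresses the convexity of $\log m(\sqrt t)$ in $t$, a standard fact in variational methods for scale mixtures (Palmer et al., 2006). Jiang and Zhang (2009) bound the score by the logarithm of the marginal for arbitrary priors, but their bound $(m'/m)^2\le-\log(2\pi m^2)$ diverges in the tails. Lemma 5 is a Gaussian version of the Laplace-transform bounds of Haussler and Opper (1997). The term $\frac12\log n$ for regular priors is classical (Clarke and Barron, 1990).

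Our contribution is the observation that (1) removes the need for the analysis in items 1–4. Tail robustness requires only a rough lower bound on one integral, with no tail asymptotics and no separate estimate of a derivative. Super-efficiency requires only the order of magnitude of one integral, which contains no exponential factor. None of the results just listed is assumed below.

## 2 Tail robustness

### 2.1 A bound for every scale mixture

Let $(y\mid\theta)\sim N(\theta,1)$ and $(\theta\mid\lambda)\sim N(0,\tau^2\lambda^2)$, and for the moment allow any proper prior on $\lambda\ge0$. Write $m$ for the marginal density of $y$, and put
$$
\kappa=\frac1{1+\tau^2\lambda^2},\qquad s(y)=y-E(\theta\mid y).
$$

**Lemma 2.** *The shrinkage $s$ satisfies*
$$
s(y)=y\,E(\kappa\mid y)=-\frac{d}{dy}\log m(y). \tag{2}
$$
*In particular $|s(y)|\le|y|$. Moreover, for $y\ne0$,*
$$
|s(y)|\le\frac{2}{|y|}\log\frac{m(0)}{m(y)}. \tag{3}
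$$

*Proof.* Given in Appendix A. □

The identities (2) are well known. The useful feature of (3) is the factor $1/|y|$: any polynomial lower bound on $m$, whatever its exponent, forces the score to vanish at infinity.

### 2.2 The score under the horseshoe

**Theorem 3.** *Under the horseshoe prior, put $C_\tau=6(\tau+4/\tau)$. Then*
$$
\left|\frac{d}{dy}\log m(y)\right|\le\frac{2\log(C_\tau y^2)}{|y|}\qquad(|y|\ge1), \tag{4}
$$
*so the score tends to zero as $|y|\to\infty$. Furthermore, for all $y$,*
$$
|y-E(\theta\mid y)|\le b_\tau:=\sqrt{2\log C_\tau}+4/e .
$$

*Proof.* Given in Appendix A. □

As $\tau\to0$ we have $b_\tau\sim\sqrt{2\log(1/\tau)}$, the threshold identified by van der Pas, Kleijn and van der Vaart (2014).

**Corollary 4.** *If $y\sim N(\theta,I_d)$ and the horseshoe posterior mean is applied to each coordinate, then $E\|\hat\theta-\theta\|^2\le d(1+b_\tau)^2$ for every $\theta\in\mathbb R^d$.*

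*Proof.* Apply Minkowski's inequality to $\hat\theta_i-\theta_i=(y_i-\theta_i)-s(y_i)$ and sum over $i$. □

## 3 Super-efficiency

### 3.1 A bound for every prior

Now let $y_1,y_2,\dots$ be independent with density $p_{\theta_0}$, where $p_\theta$ is the $N(\theta,\sigma^2)$ density and $\sigma$ is known. Given a proper prior $\mu$, let $\hat p_j$ be the posterior mean of $p_\theta$ after $j$ observations. The Cesàro-average risk is
$$
R_n=\frac1n\sum_{j=1}^n E\,L(p_{\theta_0},\hat p_j),\qquad L(f,g)=\int f\log\frac fg,
$$
with the expectation taken over the data. Define also
$$
D_n=E\log\frac{\prod_{i\le n}p_{\theta_0}(y_i)}{\int\prod_{i\le n}p_\theta(y_i)\,\mu(d\theta)},
\qquad
m_v(x)=\int\phi_v(x-\theta)\,\mu(d\theta).
$$

**Lemma 5.** *For every proper prior, $nR_n=D_{n+1}-D_1$. With $v=\sigma^2/n$,*
$$
-\log m_{2v}(\theta_0)-\tfrac12\;\le\;D_n+\tfrac12\log(2\pi v)\;\le\;-\log m_v(\theta_0). \tag{5}
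$$

*Proof.* Given in Appendix A. □

The prior thus enters through a Gaussian average around $\theta_0$. For a scale mixture this is easier to handle than the mass of an interval, because the averaging simply adds $v$ to each variance.

### 3.2 The risk under the horseshoe

**Theorem 6.** *The following hold as $n\to\infty$, with $\theta_0$, $\sigma$ and the prior fixed.*

1. *Under the horseshoe prior,*
$$
R_n=\frac{\log n-2\log\log n+O(1)}{2n}\quad\text{if }\theta_0=0,
\qquad
R_n=\frac{\log n+O(1)}{2n}\quad\text{if }\theta_0\neq0 .
$$

2. *Under any prior probability density that is finite, positive and continuous at $\theta_0$,*
$$
R_n=\frac{\log n+O(1)}{2n}.
$$

*Proof.* Given in Appendix A. □

Two comments relate this to the original statement. First, CPS give the rates as $O\{(\log n-b\log\log n)/n\}$ and $O\{(\log n)/n\}$. Both follow, with $b=2$. Since those two orders coincide, it is the additive form above that displays the gain. Second, our error terms are two-sided. Theorem 6 therefore shows that the risk itself is smaller under the horseshoe at zero, which a comparison of upper bounds cannot do.

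## 4 Other scale mixtures

Section 3.2 of CPS raises the question of whether tails between the exponential and the Cauchy suffice for robustness. Lemma 2 gives an exact answer in terms of the score. The result is not needed for Theorems 3 and 6.

**Proposition 7.** *In the setting of §2.1, suppose that $P(\lambda>0)>0$, and let $p(\theta)$ be the prior density on $\theta\ne0$. Then the score vanishes at infinity if and only if $\log p(\theta)=o(|\theta|)$ as $|\theta|\to\infty$. It is bounded if and only if $\log p(\theta)=O(|\theta|)$ as $|\theta|\to\infty$.*

*Proof.* Given in Appendix A. □

For example, the score vanishes at infinity for every Student-$t$ prior, and for every scale mixture with tails of order $\exp(-|\theta|^\alpha)$, $0<\alpha<1$. For the double-exponential prior it is bounded but does not vanish. Kumar and Magnus (2013) give a necessary and sufficient condition for robustness under regularity assumptions on the prior. Here the mixture structure takes the place of such assumptions.

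## 5 Final remarks

The bound (4) proves everything asserted in Theorem 3 of CPS, but it exceeds the true size of the score by a logarithmic factor. For the exact behavior $s(y)\sim2/y$, see He and Wand (2024) or Kulkarni, DasGupta and Vidakovic (2026).

We have not used the representation of the posterior mean in Theorem 2 of CPS, but it too has a short derivation. It concerns an error density $g$, a mixture $p(\theta)=E\phi_{\lambda^2}(\theta)$ with $\lambda>0$, and the functions
$$
p^*(\theta)=E\{\lambda^2\phi_{\lambda^2}(\theta)\},\qquad m=g*p,\qquad m^*=g*p^*.
$$
Since $\lambda^2\phi_{\lambda^2}(\theta)=\lambda\phi(\theta/\lambda)$, the function $p^*$ is finite exactly when $E\lambda<\infty$. This condition fails for the horseshoe, which is why we work with (2).

When $E\lambda<\infty$, the function $up(u)$, taken to be zero at the origin, is bounded, continuous and integrable, and $p^*(\theta)=\int_\theta^\infty up(u)\,du$. Convolving with $g$ and differentiating gives $(m^*)'(y)=-\int g(y-u)\,up(u)\,du$. Hence $E(\theta\mid y)=-(m^*)'(y)/m(y)$ whenever $m(y)<\infty$. This is their formula, with a minus sign that the 2009 manuscript omits.

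## A Proofs

**Proof of Lemma 2.** Given $\kappa$, the observation has density
$$
f(y\mid\kappa)=\sqrt{\kappa/2\pi}\;e^{-\kappa y^2/2},
$$
and $E(\theta\mid y,\kappa)=(1-\kappa)y$. Averaging over the posterior of $\kappa$ gives the first equality in (2). The derivative $\partial_yf=-\kappa yf$ is at most $|y|$ in absolute value. We may therefore differentiate $m(y)=Ef(y\mid\kappa)$ under the expectation, which gives the second equality.

Now apply (1) with $\xi=\kappa$ and $x=0$:
$$
\tfrac12\,y^2E(\kappa\mid y)\le\log\frac{m(0)}{m(y)} .
$$
By (2), the left side is $\frac12|y|\,|s(y)|$. □

**Proof of Theorem 3.** Let $|y|\ge1$, and consider the event $|y|\le\tau\lambda\le2|y|$. Its prior probability is at least
$$
\frac{|y|}{\tau}\cdot\frac{2}{\pi(1+4y^2/\tau^2)}\;\ge\;\frac{2}{\pi(\tau+4/\tau)|y|}.
$$
On this event $y^2\le1/\kappa\le5y^2$, so $f(y\mid\kappa)\ge\phi(0)/(\sqrt{5e}\,|y|)$. The product of these two bounds is a lower bound for $m(y)$. Since $m(0)\le\phi(0)$,
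$$
\frac{m(0)}{m(y)}\le\frac{\pi\sqrt{5e}}2\,(\tau+4/\tau)\,y^2\le C_\tau y^2 ,
$$
and Lemma 2 gives (4).

For the uniform bound, put $\zeta=\sqrt{2\log C_\tau}$, which exceeds $1$ because $C_\tau\ge24$. If $|y|\le\zeta$, then $|s(y)|\le|y|\le\zeta$. If $|y|>\zeta$, then (4) gives
$$
|s(y)|\le\frac{\zeta^2}{|y|}+\frac{4\log|y|}{|y|}\le\zeta+\frac4e. \qquad\square
$$

**Proof of Lemma 5.** The sample mean has law $\bar y\sim N(\theta_0,v)$. Since $\sum(y_i-\theta)^2=\sum(y_i-\bar y)^2+n(\bar y-\theta)^2$,
$$
D_n=E\log\frac{\phi_v(\bar y-\theta_0)}{m_v(\bar y)}=-\tfrac12\log(2\pi v)-\tfrac12-E\log m_v(\bar y). \tag{6}
$$
Apply (1) with $\xi=\theta$, $f(x\mid\theta)=\phi_v(x-\theta)$ and $y=\theta_0$. This gives
$$
\log m_v(x)\ge\log m_v(\theta_0)-\frac{(x-\theta_0)^2}{2v}+\frac{a(x-\theta_0)}{v},
$$
where $a=m_v(\theta_0)^{-1}\int(\theta-\theta_0)\,\phi_v(\theta_0-\theta)\,\mu(d\theta)$ is finite and does not depend on $x$. As $m_v$ is bounded above, $\log m_v(\bar y)$ is integrable. Put $x=\bar y$, take expectations, and use the concavity of the logarithm once more:
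$$
\log m_v(\theta_0)-\tfrac12\;\le\;E\log m_v(\bar y)\;\le\;\log E\,m_v(\bar y)=\log m_{2v}(\theta_0).
$$
Together with (6), this is (5).

Finally, $\hat p_j(y_{j+1})$ is the ratio of the marginal densities of $(y_1,\dots,y_{j+1})$ and $(y_1,\dots,y_j)$. Hence $E\,L(p_{\theta_0},\hat p_j)=D_{j+1}-D_j$, and the sum over $j$ telescopes. □

**Proof of Theorem 6.** By Lemma 5, it suffices to find $\log m_v(\theta_0)$ to within $O(1)$ as $v\to0$.

Under the horseshoe prior,
$$
m_v(0)=E\,\phi_{v+\tau^2\lambda^2}(0)=\sqrt{\frac2{\pi^3}}\int_0^\infty\frac{d\lambda}{(1+\lambda^2)\sqrt{v+\tau^2\lambda^2}} .
$$
The integral over $\lambda>1$ is at most $1/\tau$. The integral over $0<\lambda<1$ is within a factor of $2$ of
$$
\int_0^1\frac{d\lambda}{\sqrt v+\tau\lambda}=\frac1\tau\log\left(1+\frac\tau{\sqrt v}\right).
$$
Thus $\log m_v(0)=\log\log(1/v)+O(1)$. Lemma 5 gives $nR_n=\frac12\log n-\log\log n+O(1)$ when $\theta_0=0$.

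In Part 2, $m_v(\theta_0)\to p(\theta_0)\in(0,\infty)$. Indeed, for each $\delta>0$ the region $|\theta-\theta_0|>\delta$ contributes at most $\phi_v(\delta)\to0$. On the remaining interval the kernel has mass tending to one, and $p$ is close to $p(\theta_0)$ if $\delta$ is small. Lemma 5 now gives $nR_n=\frac12\log n+O(1)$.

Part 2 also covers the horseshoe when $\theta_0\ne0$. Since $\phi_w(\theta)\le1/|\theta|$ for every $w>0$, the positive density $E\phi_{\tau^2\lambda^2}(\theta)$ is finite and continuous away from zero, by dominated convergence. □

**Proof of Proposition 7.** By symmetry, take $y>1$. The function $p$ is positive and decreasing on $(0,\infty)$. Restricting the integral for $m(y)$ to $y-1<\theta<y$, and splitting the integral for $m(2y)$ at $\theta=y$, gives
$$
m(y)\ge\phi(1)\,p(y),\qquad m(2y)\le p(y)+\phi(y).
$$
The first inequality and Lemma 2 prove sufficiency in both assertions.

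Conversely, if $s(y)$ is $o(1)$ or $O(1)$, integrating (2) shows that $\log m(2y)$ is $o(y)$ or $O(y)$, respectively. In either case $\phi(y)/m(2y)\to0$. The second inequality then gives $\frac12m(2y)\le p(y)\le p(1)$ for large $y$, so $\log p(y)$ has the required order. □
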